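# DISTILLING A DISCRETE DIFFUSION STEP INTO A FINITE MIXTURE TAKES QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite mixtures of factorized kernels let a few-step discrete diffusion student model dependent tokens while keeping an exact likelihood. We determine the worst-case cost of finding such a student. Suppose that a teacher's transition on $L$ positions and $V$ tokens is almost exactly a mixture of $M$ products, and let $R=\log(MLV)$. Under the Exponential Time Hypothesis, reaching KL error $R^a$ takes time $\exp(R^{2-a-o(1)})$ for every fixed $a\in[0,1)$. Even total variation error $0.99$ takes quasi-polynomial time. The bound holds for a constant vocabulary, for students with any number of components, and for algorithms that receive a circuit computing every marginal of the teacher. It also holds for diagnostics that only predict whether a good mixture exists. We match the exponent with an algorithm that reaches error $O(R/K)$ in time $(MLV)^{O(K)}$ for $1\le K\le R$. Finally, we show that selecting among polynomially many proposals with the teacher's likelihood avoids the barrier.

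## 1 INTRODUCTION

A masked diffusion model samples the tokens of one step independently. When a step reveals many tokens, it loses their dependence, and its KL error is at least the total correlation of the teacher's transition. A latent variable shared across positions can restore this dependence (Hayakawa et al., 2024; Ahmed et al., 2026).

MLD3 (Anonymous, 2027) makes the latent finite, so the student is a mixture of products whose likelihood is an explicit sum. Its authors prove that the minimizer of the exact objective improves on every factorized student whenever the target is dependent. They also propose statistics of the teacher that forecast the gain before training. Their results concern the optimum, and leave open whether it can be reached or predicted efficiently.

Known lower bounds do not settle this. The evidence that mixtures of products are hard to learn assumes that the learner sees only samples (Feldman et al., 2008; Chen & Moitra, 2019). A distillation algorithm can also query the teacher. With such queries, mixtures of products are learnable in polynomial time (Kakade et al., 2023; Liu & Moitra, 2025), but the learned model generates its tokens sequentially. We therefore ask:

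*If a small mixture reproduces the teacher's step and the teacher is fully known, how long does it take to find an accurate mixture?*

With $R=\log(MLV)$, the answer for error $\varepsilon$ is about $\exp(R^2/\varepsilon)$. Our **main contributions** are the following.

1. We prove this lower bound under the Exponential Time Hypothesis, up to a factor $R^{o(1)}$ in the exponent. It covers every objective and optimizer, and any number of student components (Theorem 1).
2. We prove the same bound for predicting whether an accurate mixture exists (Theorem 1(iii)).
3. We give an algorithm with the matching running time (Theorem 2).
4. We show that a mixture followed by a selection step reaches any fixed total variation error in polynomial time, whereas a mixture alone cannot reach error $0.99$ (Corollary 2).

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 Mixture students

**Notation.** We fix a state and a step, and write $q$ for the teacher's transition, a distribution on $[V]^L$. The mask symbol, if present, counts as a token. Subscripts index positions, logarithms are natural, and $M,L,V\ge2$. The product of the marginals of $q$ is $\Pi(q)$, and $\mathrm{TC}(q)=\mathrm{KL}(q\|\Pi(q))$.

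**The student family.** As in MLD3, $\mathcal F_M$ denotes the mixtures of at most $M$ product distributions, and

$$\mathcal D_M(q)=\min_{p\in\mathcal F_M}\mathrm{KL}(q\|p).$$

In particular, $\mathcal D_1(q)=\mathrm{TC}(q)$. We set $R=\log(MLV)$, so polynomial time means $e^{O(R)}$.

### 2.2 The distillation problem

**Definition 1 (Distillation with error $\varepsilon$).** The input is an integer $M$ and a teacher satisfying $\mathcal D_M(q)\le R^{-5}$. With probability at least $2/3$, the algorithm must list the weights and components of a mixture of products $p$ with $\mathrm{KL}(q\|p)\le\varepsilon$. The number of components of $p$ is unrestricted.

**Access to the teacher.** A teacher is *explicit* if it is given as a circuit of size $\mathrm{poly}(L,V)$ that computes every marginal probability $q(x_S)$ exactly. Such a circuit supplies samples, likelihoods, and the exact denoiser at every state of positive probability. Our lower bound holds for explicit teachers. Our algorithm only queries the conditionals $q(\cdot\mid x_{<i})$, and we count its queries and arithmetic operations.

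**Complexity assumption.** We use the randomized Exponential Time Hypothesis (ETH): no bounded-error algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $2^{o(n)}$ (Impagliazzo et al., 2001).

## 3 THE COST OF MIXTURE DISTILLATION

### 3.1 Lower bound

**Theorem 1 (Hardness of distillation).** *Assume ETH, and fix $a\in[0,1)$ and $\delta>0$. There are constants $V$ and $c_0>0$ such that none of the following tasks has a randomized algorithm with running time $\exp(R^{2-a-\delta})$, even for explicit teachers with $V$ tokens and $L\le M$.*

*(i) Distillation with error $R^a$.*

*(ii) The same problem with the goal $\mathrm{TV}(q,p)\le0.99$, or with the goal $\mathrm{KL}(q\|p)\le c_0\,\mathrm{TC}(q)$.*

*(iii) Distinguishing $\mathcal D_M(q)\le R^{-5}$ from $\mathcal D_N(q)\ge R^a$, where $N=\lfloor\exp(R^{2-a-\delta})\rfloor$.*

The proof is in App. B.2 to B.4. By part (ii), a mixture may be able to remove essentially all of the factorization error, yet no efficient method can guarantee more than a constant-factor improvement on the factorized student.

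**The hard teacher.** We split a purported solution of $n$ equations into secret shares, and store small groups of shares in $O(n)$ locations. A sample of the teacher shows each location with probability about $\lambda$ and is blank elsewhere. So few locations reveal nothing about the solution. The teacher can therefore be written down without knowing a solution, and even when none exists.

A sample shows about $n\lambda$ locations. If a solution exists, $M=e^{O(n\lambda)}$ random sharings of it reproduce the teacher. A sample also contains about $n\lambda^2$ pairs of locations that can be checked against each other. If no solution exists, these checks force error $\varepsilon\gtrsim n\lambda^2$ on every mixture of size $e^{o(n)}$. Distillation thus solves an instance of size $n\approx(\log M)^2/\varepsilon$.

### 3.2 A matching algorithm

**Initial components.** For a teacher sample $z$, we smooth the teacher's predictions along $z$ and treat them as a product distribution $T_z$, with factors

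$$T_{z,i}(v)=\Big(1-\frac1L\Big)q(v\mid z_{<i})+\frac1{LV}.\tag{1}$$

**Scoring a component.** Fix an integer $K\ge1$, and set $b=R(219+\lceil\log K\rceil)$ and $\alpha=e^{-b-R}$. Given the current mixture $p$ and a product $P$, define

$$F_P(x)=\operatorname{clip}_{[1,e^b]}\frac{q(x)}{p(x)+\alpha P(x)},\qquad S(P)=\mathbb E_{P}[F_P].\tag{2}$$

A large score $S(P)$ certifies that adding $P$ lowers the KL error.

**Improving a component.** Given a teacher sample $x$, we evaluate a token $v$ on hybrid sequences whose prefix comes from $P$ and whose suffix comes from $x$. We then reweight every position:

$$G_i(v)=\mathbb E_{y\sim P}\big[F_P(y_{<i},v,x_{>i})\big],\qquad P^{\rm new}_i(v)\propto P_i(v)\,G_i(v).\tag{3}$$

**Algorithm 1 (Distillation by hybrid updates).** Here $C_0$ is a large absolute constant.

1. Draw $e^{3R}$ teacher samples and form the pool of their products $T_z$. Let $p_{\rm pool}$ be the average of the pool. Initialize $p$ to the uniform distribution $p_{\rm unif}$.
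2. Run at most $\lfloor L\log V/\alpha\rfloor+1$ rounds. A round consists of up to $\lceil e^{C_0KR}\rceil$ independent trials:
   - Pick $P^1$ uniformly from the pool and draw $x^1,\dots,x^K\sim q$.
   - For $r=1,\dots,K$, obtain $P^{r+1}$ from $(P^r,x^r)$ by Eq. 3. Estimate each $G_i(v)$ by sampling, within a factor $e^{\pm1/L}$.
   - Estimate $S(P^1),\dots,S(P^K)$ within $\pm1$. If some estimate is at least $5$, set $p\leftarrow(1-\alpha)p+\alpha P^r$ for one such $r$, and start the next round.
3. Stop when a round accepts nothing or the rounds run out. Return $\hat p=(p+p_{\rm pool}+p_{\rm unif})/3$.

**Theorem 2 (Distillation by hybrid updates).** *There is an absolute constant $C$ with the following property. If $1\le K\le R$ and $\mathcal D_M(q)\le K^{-5}$, then Algorithm 1 runs in time $(MLV)^{O(K)}$ and returns $(MLV)^{O(\log 2K)}$ components. With probability at least $2/3$,*

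$$\mathrm{KL}(q\|\hat p)\le CR/K.$$

The proof is in App. B.5. With probability $e^{-O(KR)}$, all samples of a trial come from one hidden component and the trial starts within $O(R)$ nats of it. The $K$ updates then have total regret $O(R)$, which is $O(R/K)$ per update.

### 3.3 The time–error law and the role of selection

**Corollary 1 (Time–error law).** *Assume ETH and fix $a\in(0,1)$. As $R\to\infty$, distillation with error $R^a$ is possible in time $\exp(O(R^{2-a}))$, and impossible in time $\exp(R^{2-a-\delta})$ for every $\delta>0$. For every fixed $\delta\in(0,1)$, polynomial time suffices for error $\delta R$ and does not suffice for error $R^{1-\delta}$.*

At inference, MLD3 generates several proposals and keeps one. When the teacher's likelihood guides this choice, the complexity of the problem changes.

**Corollary 2 (Selection avoids the barrier).** *Fix $\eta\in(0,1)$ and suppose that $\mathcal D_M(q)\le1$. In polynomial time, and with probability at least $2/3$, one can find a mixture $\hat p$ with the following property. Selecting one of polynomially many independent proposals from $\hat p$, using their ratios $q(x)/\hat p(x)$, gives a sample within total variation $\eta$ of $q$.*

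All proposals can be drawn and scored in parallel. Both corollaries are proved in App. B.6.

## 4 CONCLUSION

An exact likelihood makes a mixture student easy to evaluate. Finding one still takes time about $\exp(R^2/\varepsilon)$, even with complete knowledge of the teacher. Our results are asymptotic and worst-case, and they concern a student that matches a prescribed transition. They are compatible with the empirical success of small mixtures, and Algorithm 1 is not intended for practical use. The trade-off remains open when $\mathcal D_M(q)$ is large.

# APPENDIX

## A RELATED WORK

**Capacity of mixtures.** Ahmed et al. (2026) and Anonymous (2027) bound the dependence that $M$ components can carry. The former also prove that parity needs exponentially many components. Austin (2020) decomposes measures of small dual total correlation into near-products. These results concern the existence of a mixture. In Definition 1, existence is promised.

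**Learning and factorization.** Feldman et al. (2008) and Chen & Moitra (2019) give sample-based algorithms for mixtures of products. They obtain evidence of hardness from decision-tree learning and from statistical queries, respectively. Theorem 1 uses a worst-case assumption and gives the algorithm the whole distribution, but it requires the output to be a mixture. Exact nonnegative matrix factorization is also hard (Vavasis, 2009; Arora et al., 2012). That is the case $L=2$, where $V$ components always suffice, so those bounds do not survive polynomial overparameterization.

**Techniques.** The square-root scale of our reduction comes from birthday repetition (Aaronson et al., 2014). Combining sampled proof symbols with a uniformity test goes back to Aaronson et al. (2009), and underlies the hardness of quantum separability (Harrow & Montanaro, 2013). Every classical distribution is a mixture of products, so our soundness argument must also use the number of components. Our local views are a simple instance of multiparty computation "in the head" (Ishai et al., 2007), with privacy in the style of Ishai et al. (2003). Broadbent & Grilo (2020) use locally simulatable proofs to show that a marginal consistency problem is hard. Our algorithm combines greedy mixture fitting (Li & Barron, 1999), exponential weights (Vovk, 1990), and guessing samples from an optimal solution (Arora et al., 1995; Aaronson et al., 2014).

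## B PROOFS

### B.1 Conventions and auxiliary facts

We write $y_+=\max(y,0)$. Since $(\log y)_+\le y$, any two distributions satisfy

$$\mathbb E_\mu\Big(\log\frac\nu\mu\Big)_+\le1,\qquad \mathbb E_\mu\Big(\log\frac\mu\nu\Big)_+\le\mathrm{KL}(\mu\|\nu)+1.\tag{4}$$

We also use three standard inequalities:

- Pinsker's inequality, in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}}$.
- The variational bound $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^f$.
- The bound $\mathrm{KL}(\mu\|P)\ge\mathrm{TC}(\mu)$ for every product $P$.

The lower bound relies on the following published result.

**Quasi-linear PCP theorem** (Ben-Sasson & Sudan, 2008; Dinur, 2007; with the degree reduction of Papadimitriou & Yannakakis, 1991). *A polynomial-time map sends a 3-CNF formula with $n_0$ clauses to one with $n_0\,\mathrm{polylog}(n_0)$ clauses, in which each variable occurs $O(1)$ times. It preserves satisfiability. If the input is unsatisfiable, every assignment violates a constant fraction of the output clauses.*

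Over $\mathbb F_2$, a clause has the form $f_1f_2f_3=0$, where each $f_j$ is a variable or its complement. We replace it by $w=f_1f_2$ and $wf_3=0$ with a new variable $w$, and pad equations with unused variables.

This yields a *gap system* of $n=n_0\,\mathrm{polylog}(n_0)$ quadratic equations $Q_e(y)=0$, each on three variables. Every variable lies in at most $\Delta$ equations. Either the system is satisfiable, or every assignment violates at least $\rho n$ equations. Here $\Delta$ and $\rho>0$ are absolute constants.

### B.2 Local views

Fix an integer $m\ge2$ and let $d=2m\Delta+1$. The form

$$B_e(y,y')=Q_e(y+y')+Q_e(y)+Q_e(y')+Q_e(0)$$

is symmetric and bilinear. Since $d$ is odd,

$$Q_e(y^1+\dots+y^d)=\sum_iQ_e(y^i)+\sum_{i<j}B_e(y^i,y^j).\tag{5}$$

A *location* is a pair $(e,i)\in[n]\times[d]$. The $d$ locations of equation $e$ form its *cell*. A *view* at $(e,i)$ consists of share bits $y^i_v$ for the three variables $v$ of $e$, and bits $(s_{ij})_{j\ne i}$ satisfying

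$$\sum_{j\ne i}s_{ij}=Q_e(y^i).\tag{6}$$

We identify the views at each location with $\Sigma=\{0,1\}^{d+1}$. Two views *conflict* in either of two cases:

- They lie at $(e,i)$ and $(e',i)$ and disagree on the share of a common variable.
- They lie at $(e,i)$ and $(e,j)$ and $s_{ij}+s_{ji}\ne B_e(y^i,y^j)$.

A set $U$ of locations is *sparse* if it has at most $m$ locations in each cell. Let $\mathcal C(U)$ be the set of conflict-free assignments of views to $U$.

**Lemma 1 (Simulation and soundness).**

*(i) For sparse $U$, we have $|\mathcal C(U)|=2^{r(U)}$ for an integer $r(U)$ computable in polynomial time. For $U'\subseteq U$, the uniform law on $\mathcal C(U)$ restricts to the uniform law on $\mathcal C(U')$.*

*(ii) If the system is satisfiable, there is a random assignment $\theta$ of views to all locations such that $\theta_U$ is uniform on $\mathcal C(U)$ for every sparse $U$.*

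*(iii) If the system is unsatisfiable, every assignment of views to all locations has at least $\rho n/2$ disjoint conflicting pairs.*

*Proof.* **Part (i).** Add a location $(e,i)$ to a conflict-free assignment that already has $h\le d-2$ locations in cell $e$. Its previously seen share bits are forced, and its other share bits are free. Then $h$ of the bits $s_{ij}$ are forced, and the remaining $d-1-h\ge1$ bits obey the single Eq. 6. The number of extensions is

$$2^{\#\{\text{new share bits}\}+d-2-h}.\tag{7}$$

This number does not depend on the assignment being extended. Both claims follow by induction.

**Part (ii).** Let $y$ be a solution. Draw $y^1,\dots,y^d$ uniformly subject to $\sum_iy^i=y$. Independently in each cell, draw the bits $s_{ij}$ uniformly among the choices that give $d$ conflict-free views.

To count these choices, fix the shares and add the locations of the cell in any order. The first $d-1$ locations have $2^{d-2-h}$ extensions each, for $h=0,\dots,d-2$. All bits of the last location are forced. Its Eq. 6 holds automatically, by summing all other equations of the cell and using Eq. 5 with $Q_e(y)=0$. Hence, given the shares, any $d-1$ or fewer views of a cell are uniform among their conflict-free choices.

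A sparse set sees at most $m\Delta<d$ shares of each variable. These shares are independent and uniform, so every element of $\mathcal C(U)$ has probability $2^{-r(U)}$.

**Part (iii).** Take a maximal family of disjoint conflicting pairs and discard the cells that it touches. The remaining cells contain no conflict, so they assign consistent values to the shares. By Eqs. 5 and 6, the sum of these shares satisfies every remaining equation. At least $\rho n$ cells were therefore discarded, and each pair touches at most two. □

### B.3 The hard teacher

Fix $\gamma\in(1/2,1)$ and choose $m\ge2$ with $(m+1)(1-\gamma)\ge7$. Constants in this subsection may depend on $\gamma$, and $n$ is large. Set

$$\lambda=\frac1{\lceil n^{1-\gamma}\rceil},\qquad t=nd\lambda,\qquad \Psi=nd\lambda^2,\qquad J=n^2\,2^{1/\lambda}.$$

Each location owns $J$ positions, so $L=ndJ$. The vocabulary is $\Sigma$ together with a blank, so $V=2^{d+1}+1$. Let $M=1+n^{14}V^{\lceil2t\rceil}$. Then

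$$L\le M,\qquad R=\Theta(n^\gamma),\qquad \Psi=\Theta(n^{2\gamma-1})\to\infty.$$

**The distribution $q$.** Make each position *active* independently with probability $\lambda/J$, conditioned on every cell having at most $m$ active positions. The set $U$ of locations with an active position is then sparse. Draw views uniformly from $\mathcal C(U)$. Each active position shows the view of its location, and all other positions are blank.

The activity patterns of different cells are independent. By a union bound, the conditioning event has probability

$$\omega\ge1-n(d\lambda)^{m+1}=1-O(n^{-6}).$$

Let $\pi(x)$ be the probability of the activity pattern of $x$ before conditioning, and let $U(x)$ be its set of active locations. On the support of $q$,

$$q(x)=\pi(x)\,2^{-r(U(x))}/\omega.\tag{8}$$

**Proposition 1 (Gap for explicit teachers).** *The teacher $q$ is explicit, its circuit is constructible in time $\mathrm{poly}(L)$, and $\mathrm{TC}(q)=O(\Psi)$. There is a constant $c>0$ such that the following hold.*

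1. *If the system is satisfiable, then $\mathcal D_M(q)=O(n^{-6})$, and hence $\mathcal D_M(q)\le R^{-5}$.*
2. *If it is unsatisfiable, then for every mixture $p$ of at most $e^{cn}$ products there is an event $E$ with $q(E)=1-o(1)$ and $p(E)\le e^{-c\Psi}$. The $o(1)$ is uniform in $p$.*

*Proof.* Steps 1 and 2 prove the general claims and statement 1. Steps 3 to 7 prove statement 2.

**Step 1 (marginals and total correlation).** Consider a partial sequence. Its probability is zero if a cell shows more than $m$ active positions, if two positions of one location show different views, or if two views conflict. Otherwise, by Lemma 1(i), its probability is $2^{-r(U')}$ times the probability of its activity pattern, where $U'$ is the set of locations seen to be active.

The second factor is a product over cells. With $\xi=\lambda/J$, a cell with $o$ observed positions, of which $h$ are active, contributes

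$$\xi^h(1-\xi)^{o-h}\,\frac{\Pr[\mathrm{Bin}(dJ-o,\xi)\le m-h]}{\Pr[\mathrm{Bin}(dJ,\xi)\le m]}.$$

All of this is computable exactly in time $\mathrm{poly}(L)$.

Let $P_0$ be the product that activates each position with probability $\xi$ and then shows a uniform view. Call an active position *isolated* if no other active position lies in its cell or in a cell sharing a variable with it. By Eq. 7, each isolated position contributes $d+1$ to $r(U)$, and all other contributions are nonnegative. Thus $\log(q(x)/P_0(x))$ is at most $\log(1/\omega)$ plus $\log|\Sigma|$ times the number of non-isolated active positions. That number has expectation $O(n\lambda^2)$. Hence $\mathrm{TC}(q)\le\mathrm{KL}(q\|P_0)=O(\Psi)$.

**Step 2 (the satisfiable case).** For a full assignment $\theta$, let $P_\theta$ be the product that activates each position with probability $\xi$ and then shows the view that $\theta$ gives its location. Draw $M-1$ independent assignments from Lemma 1(ii).

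Fix a sparse $U$ with $|U|\le2t$ and an element of $\mathcal C(U)$. The expected number of draws that agree with it is $(M-1)2^{-r(U)}\ge n^{14}$. By the Chernoff bound, the count falls below $1-n^{-6}$ times its mean with probability at most $e^{-n^2/2}$. There are at most $V^{nd}=e^{O(n)}$ partial assignments, so we can fix draws for which this never happens.

Let $p$ be the uniform mixture of their products and $P_0$. If $x\in\mathrm{supp}(q)$ has at most $2t$ active positions, Eq. 8 gives $\log(q(x)/p(x))\le O(n^{-6})$. Every other $x\in\mathrm{supp}(q)$ has $p(x)\ge\pi(x)V^{-mn}/M$, and hence $\log(q(x)/p(x))\le O(n)$. These other sequences have total probability at most $e^{-t/3}/\omega$. Therefore $\mathrm{KL}(q\|p)=O(n^{-6})$.

**Step 3 (a test that the teacher passes).** From now on the system is unsatisfiable. Set $\sigma=\rho/(2d)$ and $\beta=\min\{\sigma/64,\,1/(4V^2)\}$. Let $N_\ell(x)$ be the number of non-blank positions at location $\ell$. Define

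$$W(x)=\mathbf 1\{x\text{ shows no conflicting views}\}\prod_\ell g(N_\ell(x)),$$

where $g(0)=1$, $g(1)=1+\beta\lambda$, and $g(j)=1-\beta$ for $j\ge2$.

Under $q$ the indicator equals one. The conditioning changes probabilities within a cell by $O(\lambda^3)$, so

$$q(N_\ell=1)=(1+o(1))\lambda,\qquad q(N_\ell\ge2)=(1+o(1))\lambda^2/2.$$

Using $\log(1-\beta)\ge-\beta-\beta^2$, we obtain $\mathbb E_q\log W\ge\beta\Psi(\frac12-\frac\beta2-o(1))$. Each $\log g(N_\ell)$ has second moment $O(\lambda^2)$. The cells have independent counts and constant size, so $\mathrm{Var}_q(\log W)=O(\Psi)$. By Chebyshev's inequality, the event

$$E_0=\{\log W\ge\beta\Psi(\tfrac12-\beta)\}$$

has $q(E_0)=1-o(1)$.

**Step 4 (removing concentrated positions).** Fix an arbitrary product $P$. Call a position *heavy* if $P$ makes it non-blank with probability above $\beta\lambda$. Call a location *crowded* if it has more than $8/(\beta\lambda)$ heavy positions. Let $H$ consist of the heavy positions of all locations that are not crowded, so $|H|\le8nd/(\beta\lambda)$.

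Let $E_P$ be the event that at most $\beta t$ positions of $H$ are non-blank. With $h=\lfloor\beta t\rfloor+1$, a union bound over the $h$-element subsets of $H$ gives

$$q(E_P^c)\le\frac1\omega\Big(\frac{|H|\lambda}J\Big)^h\le2\cdot2^{-h/\lambda}\le2\cdot2^{-\beta nd}.\tag{9}$$

Let $x'$ be $x$ with the positions of $H$ made blank, and let $P'$ be the law of $x'$ under $P$. It is again a product. Blanking creates no conflict, and $1-\beta$ is the smallest value of $g$. Hence $W(x)\le(1+\beta\lambda)^{\beta t}W(x')$ on $E_P$, and

$$\mathbb E_P[W\mathbf 1_{E_P}]\le e^{\beta^2\Psi}\,\mathbb E_{P'}W.\tag{10}$$

**Step 5 (one location).** Under $P'$, let

$$\mu_\ell=\mathbb EN_\ell,\qquad \phi_\ell=\lambda\Pr[N_\ell=1]-\Pr[N_\ell\ge2],$$

so that $\mathbb Eg(N_\ell)=1+\beta\phi_\ell$. Consider independent events with probabilities $p_j\le\beta\lambda$ and total probability $\mu\le\beta$. Exactly two of them occur with probability at least

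$$(1-\beta)\sum_{j<j'}p_jp_{j'}\ge(1-\beta)(\mu^2-\beta\lambda\mu)/2.\tag{11}$$

Suppose first that $\mu_\ell>\beta$. If $\ell$ is crowded, then $\mu_\ell>8$, and Chebyshev's inequality gives $\Pr[N_\ell\ge2]\ge1/2$. Otherwise, some set of its positions has total probability in $[\beta/2,\beta]$, and Eq. 11 bounds $\Pr[N_\ell\ge2]$ below by a positive constant. In both cases $\phi_\ell\le0$, since $\lambda\to0$.

Suppose next that $\mu_\ell\le\beta$. Then $\ell$ is not crowded, and Eq. 11 gives

$$\phi_\ell\le(1+\beta)\lambda\mu_\ell-(1-\beta)\mu_\ell^2/2.$$

The right side is at most $(\frac12+2\beta)\lambda^2$. If $\mu_\ell\le\lambda/2$, it is at most $(\frac38+2\beta)\lambda^2$.

Call $\ell$ *regular* if $\lambda/2<\mu_\ell\le\beta$, and put $\Gamma=\exp((\frac12+2\beta)\beta\lambda^2)$. We have shown that

$$\mathbb Eg(N_\ell)\le\Gamma\ \text{ for all }\ell,\qquad \mathbb Eg(N_\ell)\le\Gamma e^{-\beta\lambda^2/8}\ \text{ if }\ell\text{ is not regular}.\tag{12}$$

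**Step 6 (conflicts).** At a regular location, let $\theta_\ell$ be the view with the largest expected count under $P'$. Elsewhere, choose $\theta_\ell$ arbitrarily. Let $A_\ell$ be the event that $\ell$ has exactly one non-blank position and that it shows $\theta_\ell$. For regular $\ell$,

$$P'(A_\ell)\ge(1-\mu_\ell)\mu_\ell/V\ge\lambda/(4V).$$

By Lemma 1(iii), $\theta$ has at least $\sigma nd$ disjoint conflicting pairs. We bound $W$ above by a product with one factor $g(N_\ell)g(N_{\ell'})(1-\mathbf 1_{A_\ell\cap A_{\ell'}})$ for each of these pairs, and one factor $g(N_\ell)$ for each other location. These factors are independent under $P'$.

The factor of each pair has expectation at most $\Gamma^2e^{-\beta\lambda^2/8}$. If one of its locations is not regular, this follows from Eq. 12. If both are regular, the expectation is at most $\Gamma^2-\lambda^2/(16V^2)$, and the claim follows from $\Gamma^2\le2$ and $\beta\le1/(4V^2)$. Therefore

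$$\mathbb E_{P'}W\le\exp\big(\beta\Psi(\tfrac12+2\beta-\tfrac\sigma8)\big).$$

Together with Eq. 10 and Markov's inequality, this gives

$$P(E_0\cap E_P)\le\exp\big(\beta\Psi(4\beta-\tfrac\sigma8)\big)\le e^{-\beta\sigma\Psi/16}.\tag{13}$$

**Step 7 (all components).** Let $p$ have at most $2^{\beta nd/2}$ components. Let $E$ be the intersection of $E_0$ with the events $E_P$ of all its components. Step 3 and Eq. 9 give $q(E)=1-o(1)$. Averaging Eq. 13 over the components gives $p(E)\le e^{-\beta\sigma\Psi/16}$. Statement 2 follows with $c=\beta\sigma/16$. □

### B.4 Hardness of distillation

*Proof of Theorem 1.* Choose $\gamma$ with

$$\max\{1,\,2-a-\delta\}<1/\gamma<2-a.$$

Then $\gamma\in(1/2,1)$, $R^a=o(\Psi)$, and $R^{2-a-\delta}\le n^{1-\Omega(1)}$. Given a formula with $n_0$ clauses, build its gap system and the teacher of Proposition 1.

**Parts (i) and (ii).** Run the assumed algorithm up to its time limit, and reject unless it returns a valid mixture $p$. The time limit ensures that $p$ has at most $e^{cn}$ components. Draw $x\sim q$, and accept if

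$$p(x)\ge e^{-c\Psi/2}q(x).$$

If the formula is unsatisfiable, Proposition 1 bounds the acceptance probability by $q(E^c)+e^{c\Psi/2}p(E)=o(1)$.

If it is satisfiable, the promise of Definition 1 holds, and the algorithm succeeds with probability at least $2/3$. Condition on its success.

- For the two KL goals, Eq. 4 and Markov's inequality bound the rejection probability by $2(\mathrm{KL}(q\|p)+1)/(c\Psi)$. This is $o(1)$ for error $R^a$. It is at most $1/2$ for error $c_0\mathrm{TC}(q)$ when $c_0$ is small, because $\mathrm{TC}(q)=O(\Psi)$.
- For the total variation goal, $\sum_x\min(q(x),p(x))\ge0.01$. The rejected sequences contribute at most $e^{-c\Psi/2}$ to this sum, so the acceptance probability is at least $0.01-o(1)$.

A constant number of repetitions thus decides satisfiability. The total time is $\exp(n^{1-\Omega(1)})=2^{o(n_0)}$, which contradicts ETH.

**Part (iii).** In the unsatisfiable case, $N\le e^{cn}$. Data processing gives, for every $p\in\mathcal F_N$,

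$$\mathrm{KL}(q\|p)\ge q(E)\log\frac1{p(E)}-\log2\ge c\Psi/2\ge R^a.$$

In the satisfiable case, $\mathcal D_M(q)\le R^{-5}$. A distinguishing algorithm therefore decides satisfiability within the same time bound. □

**Remark 1 (Partial steps).** The distribution $q$ is the transition from the all-mask state to clean data. Theorem 1 also holds for a first step that reveals each position with a fixed rational probability $\kappa>0$. Independent masking preserves explicitness and cannot increase $\mathcal D_M$ or $\mathrm{TC}$. In Steps 3 to 7, treat masks as blanks and replace $\lambda$ by $\kappa\lambda$, keeping $J$ fixed. Eq. 9 becomes $q(E_P^c)\le2\cdot2^{-\beta\kappa nd}$, and only the constants change.

### B.5 Distillation by hybrid updates

The first lemma is the main step. Its bound does not grow with the number of positions.

**Lemma 2 (Hybrid regret).** *Fix $p$, a product $P^\star$, and a product $P^1$ with full support. Draw $x^1,\dots,x^K$ independently from $P^\star$. Apply Eq. 3 with estimates $\tilde G$ satisfying $|\log(\tilde G/G)|\le1/L$. Then*

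$$\frac1K\sum_{r=1}^K\mathbb E\log S(P^r)\ge\frac1K\sum_{r=1}^K\mathbb E\big[\mathbb E_{P^\star}\log F_{P^r}\big]-\frac{\mathrm{KL}(P^\star\|P^1)}K-2.$$

*Proof.* Condition on the history before update $r$, and write $P=P^r$ and $x=x^r$. Let $\langle\cdot,\cdot\rangle$ denote the inner product over tokens. By Eq. 3,

$$G_1(x_1)=F_P(x),\qquad\langle P_i,G_i\rangle=G_{i+1}(x_{i+1})\ \ (i<L),\qquad\langle P_L,G_L\rangle=S(P).$$

Consequently,

$$\log F_P(x)-\log S(P)=\sum_i\big[\log G_i(x_i)-\log\langle P_i,G_i\rangle\big].\tag{14}$$

The function $G_i$ depends on $x$ only through $x_{>i}$, which is independent of $x_i$. Hence $\mathbb E\log G_i(x_i)=\mathbb E\langle P_i^\star,\log G_i\rangle$. The update also satisfies

$$\begin{aligned}\mathrm{KL}(P_i^\star\|P_i^r)-\mathrm{KL}(P_i^\star\|P_i^{r+1})&=\langle P_i^\star,\log\tilde G_i\rangle-\log\langle P_i,\tilde G_i\rangle\\&\ge\langle P_i^\star,\log G_i\rangle-\log\langle P_i,G_i\rangle-2/L.\end{aligned}$$

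The expectation of Eq. 14 is therefore at most $\mathbb E[\mathrm{KL}(P^\star\|P^r)-\mathrm{KL}(P^\star\|P^{r+1})]+2$. Summing over $r$ proves the claim. □

**Lemma 3 (Initial components).** *Let $\nu$ be a distribution with $q\ge e^{-R}\nu$. Write $P^\star=\Pi(\nu)$ and $\tau=\mathrm{TC}(\nu)$. With probability at least $1/2$ over $z\sim\nu$, the product $T=T_z$ satisfies*

$$\mathrm{KL}(P^\star\|T)\le72R(1+\tau).\tag{15}$$

*Whenever Eq. 15 holds,*

$$\mathbb E_\nu\Big(\log\frac qT-216R-R\log K\Big)_+\le2+\frac RK+218R\tau.\tag{16}$$

*Proof.* **Step 1 (an approximate triangle inequality).** Let $\psi(f,h)=f\log(f/h)-f+h$, which is at least $(\sqrt f-\sqrt h)^2$. For $f,g\in[0,1]$ and $h\in[e^{-R},1]$, we claim that

$$\psi(f,h)\le18\,\psi(g,h)+12R\,\psi(g,f).\tag{17}$$

Recall that $R>2$. There are three cases.

- If $f\le4h$, then $\psi(f,h)\le(f-h)^2/h\le9(\sqrt f-\sqrt h)^2\le18\psi(g,h)+18\psi(g,f)$.
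- If $f>4h$ and $g\ge f/2$, then $g>2h$, which implies $\psi(g,h)\ge\frac14g\log(g/h)$. Hence $\psi(f,h)\le2g\log(2g/h)\le4g\log(g/h)\le16\psi(g,h)$.
- If $f>4h$ and $g<f/2$, then $\psi(f,h)\le Rf$ and $\psi(g,f)\ge f/12$.

**Step 2 (Eq. 15).** Apply Eq. 17 with $f=\nu_i(v)$, $g=\nu(v\mid z_{<i})$, and $h=T_{z,i}(v)$. Sum over $i$ and $v$, and average over $z\sim\nu$. By the chain rule, the terms $\psi(g,f)$ add up to $\tau$. The terms $\psi(g,h)$ add up to at most

$$\mathrm{KL}(\nu\|q)-L\log(1-1/L)\le R+2.$$

Thus $\mathbb E_z\mathrm{KL}(P^\star\|T_z)\le36R(1+\tau)$, and Markov's inequality gives Eq. 15.

**Step 3 (Eq. 16).** Let $Y_i=\log(P_i^\star(x_i)/T_i(x_i))$, $Y=\sum_iY_i$, and $\chi=\mathrm{KL}(P^\star\|T)$. By Eq. 1, $Y_i\le R$. For $y\le R$ we have

$$y^2\le2R(y+e^{-y}-1),\qquad e^{y/R}\le1+y/R+(y/R)^2.$$

Since $\mathbb E_{P^\star}e^{-Y_i}\le1$, these give $\mathbb E_{P^\star}e^{Y_i/R}\le1+3\,\mathrm{KL}(P_i^\star\|T_i)/R$. By independence, $\mathbb E_{P^\star}e^{Y/R}\le e^{3\chi/R}$. The variational bound, applied to $(Y-3\chi-R\log K)_+/R$, yields

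$$\mathbb E_\nu(Y-3\chi-R\log K)_+\le R\tau+R\log(1+1/K)\le R\tau+R/K.$$

Finally, $\log(q/T)=\log(q/\nu)+\log(\nu/P^\star)+Y$. By Eq. 4, the positive parts of the first two terms have total expectation at most $2+\tau$. Since $3\chi\le216R+216R\tau$, Eq. 16 follows. □

*Proof of Theorem 2.* Write $D=\mathcal D_M(q)$.

**Step 1 (clusters).** Take an optimal mixture in $\mathcal F_M$. Draw $x\sim q$, and then draw $k$ from that mixture's posterior given $x$. Let $w_k$ be the probability of $k$, let $\nu_k$ be the law of $x$ given $k$, and let $\tau_k=\mathrm{TC}(\nu_k)$.

The two joint laws of $(x,k)$, under this procedure and under the mixture, have the same posterior. Their divergence is therefore $D$. Expanding it by conditioning on $k$ gives

$$q=\sum_kw_k\nu_k,\qquad\sum_kw_k\tau_k\le D.\tag{18}$$

Call $k$ *large* if $w_k\ge e^{-R}$. By Lemma 3, the pool contains a product $T^{(k)}$ satisfying Eqs. 15 and 16 for every large $k$, except with probability $M(1-e^{-R}/2)^{e^{3R}}<0.01$. We fix such a pool.

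**Step 2 (estimates and running time).** There are $e^{O(b)}$ rounds, and $b=O(R\log2K)$. This bounds the number of components. The algorithm makes $e^{O(KR)}$ estimates, each of the mean of a variable in $[1,e^b]$. By Hoeffding's inequality, $e^{O(KR)}$ samples per estimate make all of them accurate with probability $0.99$. The total time is $e^{O(KR)}$.

We analyze an idealized run in which every inaccurate estimate is replaced by the exact value. It coincides with the real run with probability at least $0.99$.

**Step 3 (accepted components make progress).** An accepted product has $S(P)\ge4$, so $\mathbb E_P[q/(p+\alpha P)]\ge3$. Using $\log(1+y)\ge y/(1+y)$,

$$\mathbb E_q\log\frac{(1-\alpha)p+\alpha P}p\ge\log(1-\alpha)+\mathbb E_q\frac{\alpha P}{p+\alpha P}\ge-2\alpha+3\alpha=\alpha.$$

The initial KL error is at most $L\log V$. Hence the run ends with a round that accepts nothing.

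**Step 4 (a poorly covered cluster yields a component).** Let $u=\operatorname{clip}_{[0,b]}\log(q/p)$ for the current mixture $p$. Fix a large cluster $k$, and abbreviate $\nu=\nu_k$, $\tau=\tau_k$, and $P^\star=\Pi(\nu)$.

For every product $P$, we have $q/(\alpha P)\ge e^b\nu/P$. Therefore $\log F_P\ge u-\log2-(\log(P/\nu))_+$ on the support of $\nu$. Since $\log F_P\in[0,b]$, Eq. 4 and Pinsker's inequality give

$$\mathbb E_{P^\star}\log F_P\ge\mathbb E_\nu u-2-b\sqrt\tau.$$

Apply Lemma 2 with $P^1=T^{(k)}$. Drawing the $K$ samples from $\nu$ in place of $P^\star$ changes their joint law by at most $\sqrt{K\tau}$ in total variation. With samples from $\nu$, we thus have

$$\mathbb E\max_{r\le K}\log S(P^r)\ge\mathbb E_\nu u-\frac{72R(1+\tau)}K-2b\sqrt{K\tau}-4.$$

Suppose that the following inequality fails:

$$\mathbb E_{\nu_k}u\le\frac{72R(1+\tau_k)}K+2b\sqrt{K\tau_k}+7.\tag{19}$$

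Then $\max_r\log S(P^r)$ has mean at least $3$ and is at most $b$. With probability at least $1/b$, some $S(P^r)\ge e^2>6$, and the trial accepts.

A trial picks $T^{(k)}$ with probability at least $e^{-3R}$. By Eq. 18, all its samples come from $\nu_k$ with probability at least $e^{-KR}$. Hence each trial accepts with probability at least $e^{-(K+3)R}/b$. For $C_0$ large enough, a union bound over the rounds shows that, with probability at least $0.99$, the run stops only when Eq. 19 holds for every large $k$.

**Step 5 (the final error).** Since $\hat p\ge\max(p,p_{\rm pool})/3$,

$$\log\frac q{\hat p}\le\log3+u+\Big(\log\frac q{p_{\rm pool}}-b\Big)_+.$$

For large $k$, we have $p_{\rm pool}\ge e^{-3R}T^{(k)}$. By the choice of $b$, Eq. 16 bounds the expectation of the last term under $\nu_k$, and Eq. 19 bounds that of $u$.

The remaining clusters have total weight at most $Me^{-R}=1/(LV)$. Since $\hat p\ge V^{-L}/3$, they contribute $O(1)$. Summing with Eq. 18 and Jensen's inequality gives

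$$\mathrm{KL}(q\|\hat p)=O\Big(1+\frac RK+RD+b\sqrt{KD}\Big).$$

This is $O(R/K)$, because $K\le R$, $D\le K^{-5}$, and $b=O(KR)$. The three failure events have total probability at most $0.03$. □

### B.6 The time–error law and selection

*Proof of Corollary 1.* For large $R$, apply Theorem 2 with $K=\lceil CR^{1-a}\rceil$ or with $K=\lceil C/\delta\rceil$. In both cases $K\le R$, so the promise gives $\mathcal D_M(q)\le K^{-5}$. The lower bounds follow from Theorem 1(i). □

*Proof of Corollary 2.* Apply Theorem 2 with $K=1$, and set $A=\exp(2(CR+1)/\eta)$. By Eq. 4 and Markov's inequality, $q(q>A\hat p)\le\eta/2$. Hence $\min(q,A\hat p)$ has total mass at least $1-\eta/2$.

Draw $\lceil2A\log(2/\eta)\rceil$ proposals. Mark each proposal $x$ independently with probability $\min\{1,q(x)/(A\hat p(x))\}$, and return the first marked one, or any proposal if none is marked. A marked proposal has law proportional to $\min(q,A\hat p)$, which is within total variation $\eta/2$ of $q$. Each proposal is marked with probability at least $1/(2A)$, so none is marked with probability at most $\eta/2$. For fixed $\eta$, the number of proposals is $e^{O(R)}$. □
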